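# Meta Sparse Principal Component Analysis with the Optimal Numbers of Tasks and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study support union recovery in the meta-learning model for sparse Principal Component Analysis of Banerjee and Honorio. There are $m$ tasks with $n$ samples each in dimension $p$, and the common $k$-dimensional principal subspace involves at most $s$ variables. We give a polynomial-time estimator that needs no correlation condition, and we prove matching lower bounds.

At failure probability $\delta\le 1/p$, recovery is possible exactly when the smallest non-zero diagonal entry of the Principal Component (PC) matrix exceeds, up to constants,

$$\frac{1}{\Delta^2}\left[L^2\min\Big\{1,\frac{\log(k/\delta)}{m}\Big\}+\lambda^2\,\frac{s\log(es)\log(1/\delta)}{mn}+\lambda^2sr^2\right].$$

Here $\Delta$ is the spectral gap, $\lambda$ bounds the spectrum, and $L$ and $r$ measure the additive and multiplicative heterogeneity. For one component with loadings of order $s^{-1/2}$ and additive heterogeneity, this lowers the number of tasks from $s^4\log p$ to the optimal $s\log p$ at $\delta=p^{-2}$. We also find a transition at $L=\Delta$. At a fixed confidence level, the number of tasks need not grow with $p$ when $L<\Delta$, and it must grow like $\log p$ when $L\ge\Delta$.

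## 1 Introduction

Sparse principal component analysis (PCA) looks for the few variables that carry the leading directions of variation of a high-dimensional distribution. When the data come from many related populations, the learner has two resources: the number $m$ of tasks and the number $n$ of samples in each. More samples reduce the noise within a task, but only more tasks average out the differences between tasks.

**Practical Applications.** Tasks are often the scarcer resource. The brain imaging data analysed in [3] come from 41 sites, and the genetic data there cover 11 categories of cancer. In such studies it is easier to add a subject than a population, so it matters how many populations are really needed.

**Motivation.** Let $\pi$ be the smallest non-zero diagonal entry of the PC matrix $\Pi$. Banerjee and Honorio [3] pool all tasks and solve the $l_1$-penalised Fantope program of [15], following the single-task analysis of Lei and Vu [11]. For a well-conditioned spectrum, their main theorem needs $m\gtrsim s^2\log p/\pi^2$ tasks, however large $n$ is. It also needs the correlation condition $8|J|\,\|\Sigma_{J^c,J}\|_{2,\infty}<\Delta$ on the support $J$. They give no lower bound.

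For a single task, Amini and Wainwright [1] study support recovery for spiked covariances. Gu, Wang and Liu [8] replace the correlation condition by a lower bound of order $\sqrt{(ks+\log p)/n}$ on the entries of $\Pi_{J,J}$, which forces $n\gtrsim s^3$ for $k=1$. Kumar et al. [10] estimate a sparse eigenvector of a general covariance from $O(s^2\log s\log p)$ jointly sub-Gaussian samples. With many tasks, Liu and Weng [12] obtain minimax rates for PCA without sparsity, and Cai, Chakraborty and Kpotufe [4] do so for shared subspaces in regression. None of these results determines how many tasks support union recovery requires.

*Table 1: Notation.*

| Notation | Description | Notation | Description |
|---|---|---|---|
| $A_{j,*},\ A_{*,j}$ | Row and column $j$ | $supp(A)$ | $\{j:A_{j,j}\ne0\}$ |
| $\lVert A\rVert,\ \lVert A\rVert_F$ | Spectral and Frobenius norms | $\lVert A\rVert_{\infty,\infty}$ | Largest absolute entry |
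| $\lVert A\rVert_{2,\infty}$ | Largest $l_2$-norm of a row | $\lVert A\rVert_{(t)}$ | $l_2$-norm of the $t$ largest singular values |
| $I_T$ | Projector onto the coordinates in $T$ | $T\triangle J$ | Symmetric difference |
| $\lambda_k(A)$ | $k$-th largest eigenvalue | $c,\ C$ | Positive absolute constants |

**Contributions.** Section 3 introduces an estimator that describes the PC matrix through linear matrix inequalities. Section 4 proves that it recovers the support union without any correlation condition. Under additive heterogeneity it needs $\log p/\pi$ tasks in place of $s^2\log p/\pi^2$. Section 5 proves the matching lower bounds and the transition at $L=\Delta$. Section 6 treats the novel task.

## 2 Preliminaries

**Multivariate sub-Gaussian Distribution.** We keep the sampling assumption of [3].

**Definition 2.1.** The vectors $X^{(i)}_j\in\mathbb R^p$, $i\in[m]$, $j\in[n]$, form a sub-Gaussian family with random covariances $\Sigma^{(i)}$ and parameter $\sigma\ge1$ if, conditionally on the matrices that generate the tasks:

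1. they are independent and centred, and $X_j^{(i)}$ has covariance $\Sigma^{(i)}$;
2. every coordinate $l$ satisfies $\mathbb E\exp(zX^{(i)}_{j,l})\le\exp(z^2\sigma^2\Sigma^{(i)}_{l,l}/2)$ for all real $z$.

We call $\sigma^2\Sigma^{(i)}_{l,l}$ the variance proxy of that coordinate.

**Remark 2.2.** Only the coordinates are assumed to be sub-Gaussian with parameter $\sigma$. Other linear combinations can have much heavier tails, and Section 5 shows that this affects the optimal sample size.

**Problem Formulation.** The matrices $\Sigma^{(i)}$ are random perturbations of an unknown covariance $\Sigma$. As in [3], the support union is $J=supp(\Pi)$, where $\Pi$ projects onto the $k$ leading eigenvectors of $\Sigma$ and $k<p$. We want to find $J$ with probability at least $1-\delta$, where $0<\delta\le1/4$.

## 3 The Meta-Learning Model

The task covariances and the pooled sample covariance are

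$$\Sigma^{(i)}=R^{(i)}\big(\Sigma+D^{(i)}\big)\big(R^{(i)}\big)^T,\qquad S=\frac1{mn}\sum_{i,j}X^{(i)}_j\big(X^{(i)}_j\big)^T.$$

This is the model of [3], with $D^{(i)}$ written in the standard basis.

**Assumption 3.1 (Uniqueness).** $\lambda_k(\Sigma)-\lambda_{k+1}(\Sigma)\ge\Delta>0$.

**Assumption 3.2 (Sparsity).** $|J|\le s\le p$, and $\Pi_{j,j}\ge\pi>0$ for all $j\in J$.

Since $\Pi$ has trace $k$, we always have $\pi\le k/|J|\le1$.

### 3.1 The Constrained Objective Function

If $\tau$ lies in the spectral gap, then $P=(\Sigma-\tau I)\Pi$ is symmetric and satisfies $P\succeq0$ and $P\succeq\Sigma-\tau I$. These conditions are convex in $\Pi$. We impose them on $S$ with a tolerance for noise.

Fix a noise level $\eta>0$. For a working set $T\subseteq[p]$ and an integer $t\ge1$, define three convex sets of $p\times p$ matrices:

$$\begin{aligned}
\mathcal B_t&=\{Y+Y':\|Y\|\le\eta,\ \|Y'\|_F\le2\eta\sqrt t\},\\
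\mathcal R_T&=\{Y:\|Y\|_{2,\infty}\le\eta,\ Y_{T,*}=0\},\\
\mathcal E_T&=\{Y:\|Y\|_{\infty,\infty}\le\eta/\sqrt s,\ Y_{T,T}=0\}.
\end{aligned}$$

Consider the following semidefinite program in symmetric matrices $H,P,Z$, a matrix $G$ and a vector $d$:

$$\begin{aligned}
\text{minimise}\quad&\textstyle\sum_{j\notin T}\|H_{j,*}\|_2\\
\text{subject to}\quad&0\preceq H\preceq I,\quad H\preceq\mathrm{Diag}(d),\quad\textstyle\sum_jd_j\le s,\\
&(S-\tau I)H=P+G,\quad G\in\mathcal B_t+\mathcal R_T,\\
&P\succeq0,\quad P\succeq S-\tau I-Z,\quad Z\in\mathcal B_t+\mathcal E_T.
\end{aligned}\tag{1}$$

Its feasible set is compact.

Three ingredients come from earlier work. Minimising a sparsity norm under approximate optimality conditions is the idea of the Dantzig selector [5]. Leaving an updated set unpenalised comes from iterative support detection [16] and multi-stage relaxation [17]. Domination by a diagonal matrix is a known surrogate for the $l_2\to l_1$ norm, and constraints of this kind are used for PCA in [2, 7].

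### 3.2 The Improper Estimator

The inputs are $S,k,s,\eta$ and a gap parameter $\gamma>0$. Put

$$\theta=1000\,\eta/\gamma,\qquad \mathrm{Th}(H)=\{j:\|H_{j,*}\|_2>\theta\}.$$

For $|K|\ge k$, let $\Pi(K)$ be the projector onto $k$ leading eigenvectors of $S_{K,K}$, padded with zeros.

1. For each $\tau=\lambda_k(S)+l\gamma/3$ with integer $|l|\le p+2$, start from $(T,t)=(\emptyset,s)$. While $t\ge1$, find a minimiser $\hat H$ of (1) and replace $(T,t)$ by $(\mathrm{Th}(\hat H),\lfloor t/2\rfloor)$. The final $T$ is a *candidate* if every program was feasible and $k\le|T|\le s$.
2. For distinct candidates $T,T'$, let $V=\mathrm{Th}(\Pi(T\cup T'))$. Say that $T$ *beats* $T'$ if $|V\triangle T|<|V\triangle T'|$.
3. Let $\hat J$ be the candidate that beats all others, and output $\hat\Pi=\Pi(\hat J)$. Output $0$ if there is none.

This takes $O(p\log(es))$ semidefinite programs of polynomial size and $O(p^2)$ eigendecompositions. As is customary, we treat each as an exact polynomial-time step.

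## 4 Support Union Recovery for the Auxiliary Tasks

We first need a spectral bound under coordinatewise tails. It is a variant of the matrix Bernstein inequality and is proved in Appendix B.6.

**Lemma 4.1.** Let $X_1,\dots,X_N$ be independent centred vectors of dimension at most $s$ whose coordinates have variance proxy $\nu$. Suppose $\|\frac1N\sum_a\mathbb EX_aX_a^T\|\le4\nu$. If $y>0$ and $N\ge3sy\log(es)$, then with probability at least $1-2se^{-y}$,

$$\Big\|\frac1N\sum_a\big(X_aX_a^T-\mathbb EX_aX_a^T\big)\Big\|\le22\nu\sqrt{\frac{sy\log(es)}N}.$$

**Assumption 4.2 (Heterogeneity).**

1. The $D^{(i)}$ are independent, symmetric and centred, with $\|D^{(i)}\|\le L$. Also $\lambda_1(\Sigma)+L\le\lambda$.
2. The numbers $r_i=\|R^{(i)}-I\|_{2,\infty}$ are at most $C_R$, and $\mathbb P(\frac1m\sum_ir_i^2>r^2)\le\delta/4$.

**Remark 4.3.** This covers the assumption of [3]. We read that assumption as its proof uses it, with a spectral bound on $D^{(i)}$ and bounds on the largest absolute row sum of $R^{(i)}-I$. The $r_i$ are then independent with $\mathbb Er_i^2\le C_R/p$. Chernoff's bound, with $\mathbb Ee^\xi\le e^{2\mathbb E\xi}$ for $\xi\in[0,1]$, shows that we may take

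$$r^2=\frac{2C_R}p+\frac{C_R^2\log(4/\delta)}m.\tag{2}$$

Let $\nu=\sigma^2(1+C_R)^2\lambda$, and define

$$\eta_1=L\min\Big\{1,\sqrt{\tfrac{\log(k/\delta)}m}\Big\},\qquad\eta_2=\nu\sqrt{\tfrac{s\log(es)\log(p/\delta)}{mn}},\qquad\eta_3=\lambda r\sqrt s,$$

$$\eta=100(\eta_1+\eta_2+\eta_3),\qquad\gamma=\Delta-L\min\Big\{1,4\sqrt{\tfrac{\log(p/\delta)}m}\Big\}.$$

**Theorem 4.4 (Support Union Recovery).** Let the data follow Definition 2.1, and let Assumptions 3.1, 3.2 and 4.2 hold. If

$$\gamma\sqrt\pi\ge2000\,\eta,\tag{3}$$

then with probability at least $1-\delta$ the estimator of Section 3.2 satisfies

$$1.\ \ supp(\hat\Pi)=J,\qquad\qquad2.\ \ \|\hat\Pi-\Pi\|_{\infty,\infty}\le\|\hat\Pi-\Pi\|\le2\eta/\gamma.$$

To compare with the main theorem of [3], take $s=|J|$, $\delta=p^{-2}$, $\lambda=\lambda_1(\Sigma)+L$ and $r$ from (2). Treat $\sigma$, $C_R$ and $L/\lambda_1(\Sigma)$ as constants. The penalty in [3] is at least of order $\rho_1\asymp\lambda(\sqrt{\log p/m}+\sqrt{C_R/p})$. Even for $n=1$ we have $\eta\lesssim\sqrt{s\log(es)}\,\rho_1$. This gives the following comparison.

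| | Theorem of [3] | Theorem 4.4 |
|---|---|---|
| Correlation condition | Required | Not required |
| Sufficient signal | $\Delta\pi\gtrsim s\rho_1$ | $\Delta\sqrt\pi\gtrsim\sqrt{s\log(es)}\,\rho_1$ |
| Error bound | $s\rho_1/\Delta$, entrywise | $\sqrt{s\log(es)}\,\rho_1/\Delta$, spectral |
| Tasks when $R^{(i)}=I$ and $n$ is large | $\lambda^2s^2\log p/(\Delta^2\pi^2)$ | $1+L^2\log p/(\Delta^2\pi)$ |

### 4.1 Sketch of Proof for Theorem 4.4

The full proof is in Appendices B.1 and B.2. The average of the $D^{(i)}$ is dense, and measuring it entrywise loses a power of $s$. We therefore measure it in the spectral norm, and we use entrywise bounds only for the other errors outside $J\times J$. The next result handles both kinds of error at once.

**Proposition 4.5.** Let $S=\Sigma'+W+E$ with all three terms symmetric. Suppose that $\lambda_k(\Sigma')-\lambda_{k+1}(\Sigma')\ge\gamma$, that the PC matrix $\Pi$ of $\Sigma'$ satisfies Assumption 3.2, and that

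$$\|W\|\le\eta,\qquad\|E\|_{\infty,\infty}\le\eta/\sqrt s,\qquad E_{J,J}=0.$$

Here $\eta,\gamma>0$ are any numbers satisfying (3). Then the estimator run with these numbers satisfies both conclusions of Theorem 4.4.

The argument has three parts.

1. If $|T\triangle J|\le t$ and $\tau$ is well inside the gap, then $\Pi$ is feasible for (1).
2. We test the constraints against rank-$t$ truncations of the blocks of $\hat H-\Pi$. This gives $\|\hat H-\Pi\|_{(t)}\lesssim\eta\sqrt t/\gamma$ with no factor of $k$, so thresholding halves the bound on $|T\triangle J|$.
3. Hence $J$ is a candidate, and a perturbation bound shows that it beats all others.

## 5 Lower Bounds for the Auxiliary Tasks

Fix $\sigma=2$, $C_R=1$, and parameters satisfying

$$2k+1\le s\le p/2,\qquad\max\{L,\Delta\}\le\lambda/8,\qquad\pi\le\frac k{200^2s}.\tag{4}$$

The last condition is within a constant of the largest value that $\pi$ can take when $|J|=s$. We say that *recovery is possible* if some estimator returns $J$ with probability at least $1-\delta$ in every model satisfying Definition 2.1 and Assumptions 3.1, 3.2 and 4.2. The estimator may use all the data and unlimited computation. Put

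$$\Psi=\frac1{\Delta^2}\left[L^2\min\Big\{1,\frac{\log(k/\delta)}m\Big\}+\lambda^2\frac{s\log(es)\log(1/\delta)}{mn}+\lambda^2sr^2\right].$$

**Theorem 5.1 (Necessary Conditions).** Assume (4). If recovery is possible, then

1. $\pi\ge c\Psi$;
2. $m\ge\frac{L^2}{16\Delta^2}\log(p/2)$ whenever $L\ge\Delta$.

**Corollary 5.2 (Minimax Rates).** Assume (4), and let $c$ be the constant of Theorem 5.1.

1. Let $\delta\le1/p$. Recovery is possible in polynomial time if $\pi\ge C\Psi$, and it is impossible if $\pi<c\Psi$.
2. Let $r=0$ and $\pi<cL^2/\Delta^2$, with any $\delta\le1/4$. Let $m^*$ be the least $m$ for which recovery is possible for some $n$. For each fixed $\epsilon\in(0,1)$,

$$m^*\asymp\begin{cases}\dfrac{L^2}{\Delta^2}\cdot\dfrac{\log(k/\delta)}\pi&\text{if }L\le(1-\epsilon)\Delta,\\[3mm]\dfrac{L^2}{\Delta^2}\Big(\dfrac{\log(k/\delta)}\pi+\log p\Big)&\text{if }L\ge\Delta.\end{cases}$$

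The proofs are in Appendices B.3 and B.4.

For example, let $k=1$, $\pi\asymp1/s$, $L\asymp\Delta\asymp\lambda$ and $\delta=p^{-2}$. Up to constants, recovery is possible if and only if

$$m\gtrsim s\log p,\qquad mn\gtrsim s^2\log s\log p,\qquad r\lesssim1/s.$$

For Gaussian spiked models, the information-theoretic benchmark is only $s\log p$ samples [1]. Under Definition 2.1 and with no correlation condition, every estimator needs quadratically many samples. In this class, exact recovery has no statistical-computational gap.

## 6 Support Recovery for the Novel Task

Suppose that $J$ has been recovered and $|J|>k$. A novel task supplies $n'$ samples as in Definition 2.1, with a fixed covariance $\Sigma^{(m+1)}$ whose $k$-th spectral gap is $\Delta'>0$. Its PC matrix has support $J'\subseteq J$ with $|J'|\le s'\le|J|$, and its diagonal entries on $J'$ are at least $\pi'$.

**Theorem 6.1 (Novel Task Support Recovery).** The estimator of Section 3.2, applied to the coordinates in $J$, recovers $J'$ with probability at least $1-\delta$ if

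$$n'\ge C\sigma^4\,\frac{\lambda_1(\Sigma^{(m+1)})^2}{\Delta'^2}\cdot\frac{s'\log(es')\log(|J|/\delta)}{\pi'}.$$

The correlation condition that [3] places on the novel task is thus also unnecessary. The proof is in Appendix B.5.

## 7 Future Studies

When $\delta$ is much larger than $1/p$, our bounds on the sampling term differ by the factor $\log(p/\delta)/\log(1/\delta)$. Our rates are optimal in terms of $r$, but we do not claim that the second summand of (2) is needed under the moment assumption of [3]. We have not optimised the constants or run experiments. A faster estimator that adapts to $s$, $\eta$ and $\gamma$ would be useful in practice.

## A Technical Desiderata

We use the following known results.

**Lemma A.1.** Let $Y_1,\dots,Y_m$ be independent $p\times p$ random matrices.

1. ([14, Theorem 1.3]) If they are symmetric and centred with $\|Y_i\|\le L$, then $\mathbb P(\lambda_1(\frac1m\sum Y_i)\ge x)\le pe^{-mx^2/(8L^2)}$ for $x>0$.
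2. ([13]; see also [9]) If they are centred and $q\ge2$, the Schatten $q$-norm satisfies
$$\Big(\mathbb E\big\|\textstyle\sum_i Y_i\big\|_{S_q}^q\Big)^{2/q}\le(q-1)\sum_i\big(\mathbb E\|Y_i\|_{S_q}^q\big)^{2/q}.$$
3. ([14, Corollary 3.3], iterated) If they are symmetric and $A$ is a fixed symmetric matrix, then $\mathbb E\,\mathrm{tr}\exp(A+\sum Y_i)\le\mathrm{tr}\exp(A+\sum\log\mathbb Ee^{Y_i})$.

**Lemma A.2** ([6] and the curvature lemma of [15]). Let $\Pi_A,\Pi_B$ project onto $k$ leading eigenvectors of symmetric matrices $A,B$. If $\lambda_k(A)-\lambda_{k+1}(A)\ge g>0$, then

$$\|\Pi_A-\Pi_B\|\le2\|A-B\|/g,\qquad\|\Pi_A-\Pi_B\|_F\le2\|A-B\|_F/g.$$

**Lemma A.3.** If an event has probability at least $3/4$ under $\mathbb P$ and at most $\alpha\le1/4$ under $\mathbb Q$, then $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\frac14\log(1/\alpha)$. Also, a random sign with mean $x$ has KL divergence at most $x^2$ from a uniform sign.

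*Proof.* Data processing gives $\mathrm{KL}\ge\frac34\log(1/\alpha)-\log2$, and $\log2\le\frac12\log(1/\alpha)$. For the second claim, the KL divergence is at most the $\chi^2$-divergence, which equals $x^2$. ∎

## B Proofs of Main Theorems

### B.1 Proof of Theorem 4.4

We verify the hypotheses of Proposition 4.5. Condition (3) gives $\eta\le\gamma\le\lambda\le\nu$. Hence

$$r\sqrt s\le1,\qquad mn\ge10^4s\log(es)\log(p/\delta).\tag{5}$$

Write $S-\Sigma=\bar D+\bar B+\Xi$, where

$$\bar D=\frac1m\sum_iD^{(i)},\qquad\bar B=\frac1m\sum_i\big(\Sigma^{(i)}-\Sigma-D^{(i)}\big),\qquad\Xi=S-\frac1m\sum_i\Sigma^{(i)}.$$

**Step 1: the additive term.** We always have $\|\bar D\|\le L$. Together with Lemma A.1(1), this gives $\lambda_1(\bar D)\le\Delta-\gamma$ except with probability $\delta^2/p\le\delta/8$.

The matrix $D^{(i)}\Pi$ has rank at most $k$, so $\|D^{(i)}\Pi\|_{S_q}\le k^{1/q}L$. Lemma A.1(2) gives $\mathbb E\|\bar D\Pi\|^q\le k(L\sqrt{q/m})^q$. Take $q=2\log(k/\delta)\ge2$. By Markov's inequality, $\|\bar D\Pi\|\le eL\sqrt{q/m}$ except with probability $ke^{-q}\le\delta/4$. On this event $\|\bar D\Pi\|\le4\eta_1$.

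**Step 2: the multiplicative term.** Put $A=R^{(i)}-I$ and $M=\Sigma+D^{(i)}$, so that $\|M\|\le\lambda$. Then

$$\Sigma^{(i)}-M=AM+MA^T+AMA^T.$$

The entries of this matrix are at most $\lambda(2r_i+r_i^2)$ in absolute value. Since $\|I_JA\|\le r_i\sqrt s$, its $J\times J$ block has norm at most $\lambda(2r_i\sqrt s+r_i^2s)$. Now average over $i$, and use Cauchy-Schwarz and (5). Except with probability $\delta/4$,

$$\sqrt s\,\|\bar B\|_{\infty,\infty}\le3\eta_3,\qquad\|\bar B_{J,J}\|\le3\eta_3.$$

**Step 3: the sampling term.** Condition on tasks for which the bounds of Step 2 hold. Every coordinate has variance proxy $\nu$, because $\Sigma^{(i)}_{l,l}\le(1+C_R)^2\lambda$. The average covariance has norm at most $\lambda+3\eta_3\le4\nu$ on $J$, and at most $2\nu$ on any pair of coordinates.

Apply Lemma 4.1 with $y=3\log(p/\delta)$, first to $J$ and then to every pair, with $2$ in place of $s$. This is allowed by (5). Except with probability $(2s+2p^2)e^{-y}\le\delta/8$,

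$$\|\Xi_{J,J}\|\le39\eta_2,\qquad\sqrt s\,\|\Xi\|_{\infty,\infty}\le72\eta_2.$$

**Step 4: the decomposition.** All these events hold together with probability at least $1-\delta$. With $\Pi^\perp=I-\Pi$, set

$$\begin{aligned}
\Sigma'&=\Sigma+\Pi^\perp\bar D\Pi^\perp,\\
W&=\bar D\Pi+\Pi\bar D\Pi^\perp+I_J(\bar B+\Xi)I_J,\\
E&=\bar B+\Xi-I_J(\bar B+\Xi)I_J.
\end{aligned}$$

These matrices are symmetric and sum to $S$. The matrix $\Sigma'$ commutes with $\Pi$. Its eigenvalues are at least $\lambda_k(\Sigma)$ on the range of $\Pi$, and at most $\lambda_{k+1}(\Sigma)+\Delta-\gamma$ on the complement. So its PC matrix is $\Pi$ and its gap is at least $\gamma$.

Finally, $\|W\|\le8\eta_1+39\eta_2+3\eta_3\le\eta$, $\sqrt s\|E\|_{\infty,\infty}\le72\eta_2+3\eta_3\le\eta$, and $E_{J,J}=0$. Proposition 4.5 now applies. ∎

### B.2 Proof of Proposition 4.5

We start with two facts. First, let $K\supseteq J$ with $a=|K\setminus J|\le s$. Then $E_{K,K}$ has at most $2sa+a^2\le3sa$ non-zero entries, so

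$$\|E_{K,K}\|_F\le\eta\sqrt{3a}.\tag{6}$$

Second, $\|\Pi_{j,*}\|_2=\sqrt{\Pi_{j,j}}$ is at least $2\theta$ on $J$ and is zero elsewhere. So for every matrix $H$,

$$j\in\mathrm{Th}(H)\triangle J\quad\Longrightarrow\quad\|(H-\Pi)_{j,*}\|_2\ge\theta.\tag{7}$$

**Step 1: feasibility.** By Weyl's inequality, $|\lambda_k(S)-\lambda_k(\Sigma')|\le2p\eta\le p\gamma/3$. Hence some grid point $\tau$ lies in $[\lambda_k(\Sigma')-2\gamma/3,\ \lambda_k(\Sigma')-\gamma/3]$. Fix it, and put $M=\Sigma'-\tau I$ and $g=\gamma/3$. Then $M$ commutes with $\Pi$. Its eigenvalues are at least $g$ on the range of $\Pi$ and at most $-g$ on the complement.

Suppose that $|T\triangle J|\le t$ with $1\le t\le s$. Put $K=T\cup J$ and $O=K^c$. Take $H=\Pi$, $P=M\Pi$, let $d$ be the indicator vector of $J$, and set

$$G=(W\Pi+I_TE\Pi)+I_{T^c}E\Pi,\qquad Z=(W+I_TEI_T)+(E-I_TEI_T).$$

The rows of $E\Pi=EI_J\Pi$ have norm at most $\eta$, and those indexed by $J$ vanish. Thus $\|I_TE\Pi\|_F\le\eta\sqrt t$ and $G\in\mathcal B_t+\mathcal R_T$. By (6), $Z\in\mathcal B_t+\mathcal E_T$. Also $\Pi\preceq I_J$, $M\Pi\succeq0$ and $M\Pi\succeq M=S-\tau I-Z$. So this point is feasible.

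**Step 2: the residual.** Now let $(\hat H,P,Z,G,d)$ be a minimiser, and put

$$x=\|\hat H-\Pi\|_{(t)},\qquad\omega=\eta\sqrt t\,x.$$

Any $t$ or fewer rows of $\hat H-\Pi$ have Frobenius norm at most $x$. Comparing the objective values of $\hat H$ and $\Pi$ therefore gives

$$h:=\sum_{j\in O}\|\hat H_{j,*}\|_2\le\sum_{j\in J\setminus T}\big(\|\Pi_{j,*}\|_2-\|\hat H_{j,*}\|_2\big)\le\sqrt t\,x.\tag{8}$$

With $\Gamma=G-(W+E)\hat H$, the constraints give

$$M\hat H=P+\Gamma,\qquad P\succeq0,\qquad M-P\preceq Z-W-E.\tag{9}$$

Call $Y$ a *test matrix* if it has rank at most $t$ and satisfies

$$\|Y\|\le1,\qquad\|Y\|_F\le x,\qquad\|Y_{j,*}\|_2\le\|\hat H_{j,*}\|_2\ \text{ for all }j\in O.$$

Its nuclear norm is at most $\sqrt t\,x$. We claim that every test matrix satisfies

$$|\langle\Gamma,Y\rangle|\le11\omega.\tag{10}$$

Split $E=I_KEI_K+I_OE+I_KEI_O$. The six pieces of $\Gamma$ contribute as follows.

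- The $\mathcal B_t$ part of $G$ contributes at most $3\omega$.
- The $\mathcal R_T$ part contributes at most $\eta\sum_{j\notin T}\|Y_{j,*}\|_2\le\eta(\sqrt t\,x+h)\le2\omega$.
- $W\hat H$ has norm at most $\eta$ and contributes at most $\omega$.
- $I_KEI_K\hat H$ contributes at most $\sqrt3\,\omega$, by (6).
- Since $\hat H^2\preceq\hat H\preceq\mathrm{Diag}(d)$, row $j$ of $E\hat H$ has squared norm at most $\sum_ld_lE_{j,l}^2\le\eta^2$. So $I_OE\hat H$ contributes at most $\eta h\le\omega$.
- We have $\langle I_KEI_O\hat H,Y\rangle=\sum_{j\in O}(I_KE_{*,j})^TY\hat H_{*,j}$. As $|K|\le2s$, each $I_KE_{*,j}$ has norm at most $\sqrt2\,\eta$. Using $\|Y\|\le1$, this piece contributes at most $\sqrt2\,\eta h\le\sqrt2\,\omega$.

The total is $(7+\sqrt2+\sqrt3)\omega\le11\omega$, which proves (10).

**Step 3: the error bound.** Write $\hat H-\Pi=-A+B+F+F^T$, where

$$A=\Pi(I-\hat H)\Pi\succeq0,\qquad B=\Pi^\perp\hat H\Pi^\perp\succeq0,\qquad F=\Pi^\perp\hat H\Pi.$$

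Let $A_t,B_t,F_t$ be their singular value decompositions truncated after $t$ terms. Then $A_t,B_t\succeq0$.

The matrices $A_t,B_t,F_t,F_t^T$ are test matrices. The norm bounds hold because, up to sign, each of $A,B,F$ is $\hat H-\Pi$ multiplied by projectors. For $j\notin J$, row $j$ of $A_t$ and of $F_t^T$ is zero. Row $j$ of $B_t$ and of $F_t$ is $\hat H_{j,*}$ multiplied by projectors.

If $Y=\sum_l\sigma_lu_lv_l^T$ is a singular value decomposition, then $\langle MY,Y_t\rangle=\sum_{l\le t}\sigma_l^2u_l^TMu_l$. Since $M$ commutes with $\Pi$, it follows that

$$\begin{aligned}
\langle M-M\hat H,A_t\rangle&=\langle MA,A_t\rangle\ge g\|A_t\|_F^2,\\
-\langle M\hat H,B_t\rangle&=-\langle MB,B_t\rangle\ge g\|B_t\|_F^2,\\
\langle M\hat H,F_t^T-F_t\rangle&=\langle MF^T,F_t^T\rangle-\langle MF,F_t\rangle\ge2g\|F_t\|_F^2.
\end{aligned}$$

We bound the three left-hand sides using (9) and (10).

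- The first is at most $\langle Z-W-E,A_t\rangle+11\omega$. The matrix $A_t$ is supported on $J\times J$. On that block $E$ vanishes, and the $\mathcal E_T$ part of $Z$ has at most $2st$ non-zero entries. So the first is at most $(3+\sqrt2+1)\omega+11\omega\le17\omega$.
- The second is at most $11\omega$, because $\langle P,B_t\rangle\ge0$.
- The third is at most $22\omega$, because the symmetry of $P$ gives $\langle P,F_t^T-F_t\rangle=0$.

The triangle inequality for $\|\cdot\|_{(t)}$ now gives

$$x\le\|A_t\|_F+\|B_t\|_F+2\|F_t\|_F\le(\sqrt{17}+3\sqrt{11})\sqrt{\omega/g}.$$

Squaring gives $x^2\le200\,\eta\sqrt t\,x/g$. Therefore

$$\|\hat H-\Pi\|_{(t)}\le600\,\eta\sqrt t/\gamma=0.6\,\theta\sqrt t.\tag{11}$$

**Step 4: halving.** Suppose that $|\mathrm{Th}(\hat H)\triangle J|\ge t/2$, and choose $\lceil t/2\rceil\le t$ indices from this set. By (7), $x\ge\theta\sqrt{t/2}$, which contradicts (11). Hence $|\mathrm{Th}(\hat H)\triangle J|\le\lfloor t/2\rfloor$. The inequality $|T\triangle J|\le t$ holds at the start, so it holds at every stage. The run ends with $t=0$ and $T=J$, and $J$ is a candidate.

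**Step 5: selection.** Let $K\supseteq J$ with $a=|K\setminus J|\le s$. We claim that

$$\Pi(K)-\Pi=Y_1+Y_2,\qquad\|Y_1\|\le2\eta/\gamma,\qquad\|Y_2\|_F\le7\eta\sqrt a/\gamma.\tag{12}$$

If $|K|=k$, then $\Pi(K)=\Pi$. Otherwise $\Sigma'_{K,K}$ has PC matrix $\Pi_{K,K}$ and gap at least $\gamma$, by interlacing. Adding $W_{K,K}$ moves the projector by at most $2\eta/\gamma$ in the spectral norm, by Lemma A.2, and leaves a gap of at least $\gamma/2$. Adding $E_{K,K}$ then moves it by at most $4\eta\sqrt{3a}/\gamma$ in the Frobenius norm, by Lemma A.2 and (6). This proves (12).

Let $V=\mathrm{Th}(\Pi(K))$. By (7), each $j\in V\triangle J$ indexes a row of $Y_2$ of norm at least $998\eta/\gamma$. Hence $|V\triangle J|\le a/4$.

For a candidate $T\ne J$, take $K=T\cup J$, so that $a\le|T\triangle J|$. Then

$$|V\triangle J|\le\tfrac14|T\triangle J|<\tfrac34|T\triangle J|\le|V\triangle T|.$$

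So $J$ beats every other candidate, and $\hat J=J$. Taking $K=J$ in (12) gives $\|\hat\Pi-\Pi\|\le2\eta/\gamma<2\theta$. Thus no row of $\hat\Pi$ indexed by $J$ vanishes, and $supp(\hat\Pi)=J$. ∎

### B.3 Proof of Theorem 5.1

Put $\lambda_0=\lambda/2$ and $\beta=25\Delta\sqrt\pi$. By (4), $\beta\le\Delta/8$ and $\Delta\le\lambda_0/4$.

Let $s_0=2k\lfloor(s-1)/(2k)\rfloor$, so that $s/2\le s_0<s$. Split $J_0=[s_0]$ into $k$ blocks of equal even size, and let $u_1,\dots,u_k$ be their normalised indicator vectors. Define

$$\Pi_0=\sum_lu_lu_l^T,\qquad\bar u=k^{-1/2}\sum_lu_l.$$

Let $w$ be supported on $J_0$, with entries $\pm s_0^{-1/2}$ that sum to zero on each block. Let $f_l$ be the coordinate vector with index $s_0+l$.

**Step 1: a pair of covariances.** We use a triple $(u,y,Q)$ of one of two types:

- (a) $u$ is a unit vector in the range of $\Pi_0$, $y=f_l$ and $Q=0$;
- (b) $u=\bar u$, $y=w$ and $Q=\frac\Delta2(w-f_l)(w-f_l)^T$.

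For $0\le\beta'\le\beta$, set

$$\Sigma_0=\lambda_0I+2\Delta\Pi_0-Q,\qquad\Sigma_1=\Sigma_0+\beta(uy^T+yu^T)+\beta'uu^T.$$

We show that both matrices meet our assumptions, with support unions $J_0$ and $J_0\cup\{s_0+l\}$ respectively.

Both spectra lie in $[\lambda_0-\Delta-\beta,\ \lambda_0+3\Delta]\subset[0,\lambda-L]$. On unit vectors, both quadratic forms are at least $\lambda_0+2\Delta$ on the range of $\Pi_0$ and at most $\lambda_0$ on its complement. By Courant-Fischer, both gaps are at least $2\Delta$. The PC matrix of $\Sigma_0$ is $\Pi_0$, whose diagonal entries on $J_0$ equal $k/s_0\ge\pi$.

The range of $\Pi_0-uu^T$ consists of eigenvectors of $\Sigma_1$ with eigenvalue $\lambda_0+2\Delta$. So the PC matrix of $\Sigma_1$ is $\Pi_0-uu^T+vv^T$, where $v$ is a unit eigenvector with eigenvalue $\lambda_0+\mu$ and $2\Delta\le\mu\le3\Delta$. Applying $I-\Pi_0$ to the eigenvalue equation gives

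$$v=\alpha\big(u+\beta(\mu I+Q)^{-1}y\big).$$

Since $\beta/\mu\le1/4$, we have $\alpha^2\ge16/17$. In type (a), $(\mu I+Q)^{-1}y=f_l/\mu$. In type (b), it equals $c_1w+c_2f_l$, where

$$c_1=\frac1{2\mu}+\frac1{2(\mu+\Delta)}\le\frac1\mu,\qquad c_2=\frac\Delta{2\mu(\mu+\Delta)}\ge\frac1{24\Delta}.$$

In both types $v_{s_0+l}^2\ge\beta^2/(612\Delta^2)\ge\pi$. For $j\in J_0$ we have $v_j^2\ge\frac{16}{17}\cdot\frac9{16}u_j^2\ge u_j^2/2$. The diagonal entries on $J_0$ are therefore at least $k/(2s_0)\ge\pi$, as required.

In the steps below, the samples are Gaussian, $R^{(i)}=I$ and $D^{(i)}=0$ unless stated otherwise.

**Step 2: the task term.** Suppose that $\beta\le L/2$, and let

$$\Sigma^{(i)}=\lambda_0I+2\Delta\Pi_0+\frac L2\sum_{l=1}^k\xi^{(i)}_l\big(u_lf_l^T+f_lu_l^T\big)$$

with independent random signs $\xi_l^{(i)}$. Under $\mathbb P_0$ all signs are uniform. Under $\mathbb P_l$ the signs with index $l$ have mean $2\beta/L$ instead.

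The summands act on orthogonal planes, so $D^{(i)}=\Sigma^{(i)}-\mathbb E\Sigma^{(i)}$ has norm at most $L$. The mean covariances are of type (a), with $u=u_l$ and $\beta'=0$. They give $k+1$ different supports.

Under $\mathbb P_0$, the estimator returns some $J_0\cup\{s_0+l\}$ with probability at most $\delta/k$. Under the corresponding $\mathbb P_l$, it returns this set with probability at least $3/4$. Lemma A.3 and data processing give $m(2\beta/L)^2\ge\frac14\log(k/\delta)$. Including the case $\beta>L/2$, we obtain

$$\beta^2\ge\frac{L^2}{16}\min\Big\{1,\frac{\log(k/\delta)}m\Big\}.\tag{13}$$

**Step 3: the sampling term.** Use type (b) with $l=1$ and $\beta'=0$. We hide the difference between $\Sigma_0$ and $\Sigma_1$ in a rare event. Put $a=\lambda_0/32\ge\beta$ and $q=1/(s_0\log(es_0))$. Draw each sample independently as

$$X=X'+Y,\qquad X'\sim\mathcal N\big(0,\ \Sigma_0-a\bar u\bar u^T-aww^T\big),\qquad Y=\zeta\,\xi\sqrt{a/q}\,(\bar u+\xi'w).$$

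Here $X',\zeta,\xi,\xi'$ are independent, $\zeta$ is Bernoulli with mean $q$, and $\xi$ is a uniform sign. The sign $\xi'$ has mean $0$ under $\mathbb P_0$ and mean $\beta/a$ under $\mathbb P_1$. The covariance of $X$ is then $\Sigma_0$ or $\Sigma_1$ respectively.

We check Definition 2.1. The coordinate $Y_j$ is symmetric and takes values in $\{0,\pm b\}$, where $b=2\sqrt{a/(qs_0)}$. It is non-zero with probability at most $q$. Let $\ell=\log(1/q)$, which is at least $\frac12\log(es_0)$ because $s_0\ge2$. For all real $z$,

$$1+q(\cosh z-1)\le e^{2z^2/\ell}.$$

Indeed, if $|z|\ge\ell/2$, the left side is at most $e^{|z|}$. If $|z|\le\ell/2$, then $q(\cosh z-1)\le\frac12z^2e^{-\ell/2}\le z^2/\ell$.

So $Y_j$ has variance proxy $4b^2/\ell\le32a=\lambda_0$, and $X_j$ has variance proxy $2\lambda_0+2\Delta\le\frac52\lambda_0$. The variance of $X_j$ is at least $\lambda_0-\Delta-\beta\ge\frac58\lambda_0$. Thus Definition 2.1 holds with $\sigma=2$.

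The sign $\xi'$ affects $X$ only when $\zeta=1$, so the KL divergence per sample is at most $q\beta^2/a^2$. Lemma A.3 gives $mnq\beta^2/a^2\ge\frac14\log(1/\delta)$. That is,

$$\beta^2\ge\frac{a^2s_0\log(es_0)\log(1/\delta)}{4mn}.\tag{14}$$

**Step 4: the multiplicative term.** Use type (a) with $u=\bar u$, $l=1$ and $\beta'=\beta^2/\lambda_0$. Let $R=I+(\beta/\lambda_0)\bar uf_1^T$. Since $\Sigma_0f_1=\lambda_0f_1$, we have $R\Sigma_0R^T=\Sigma_1$.

The model with $(\Sigma,R^{(i)})=(\Sigma_0,R)$ and the model with $(\Sigma,R^{(i)})=(\Sigma_1,I)$ have the same data distribution but different supports. They cannot both satisfy Assumption 4.2. As $\|R-I\|_{2,\infty}=\beta/(\lambda_0\sqrt{s_0})\le1$, this forces

$$\beta^2>\lambda_0^2s_0r^2.\tag{15}$$

Adding (13), (14) and (15), and using $\beta^2=625\Delta^2\pi$ and $s_0\ge s/2$, proves part 1.

**Step 5: the dimension term.** Let $L\ge\Delta$ and put $b=\max\{\Delta,L-\Delta\}\in[L/2,L]$. Take $\Sigma^{(i)}$ diagonal, with entries $\lambda_0+\Delta$ for $j<k$ and $\lambda_0+b\xi_j^{(i)}$ for $j\ge k$. The signs are independent. Under $\mathbb Q$ they are all uniform. Under $\mathbb P_l$, for $k\le l\le p$, those with index $l$ have mean $\Delta/b$ instead.

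Under $\mathbb P_l$ the mean covariance is $\lambda_0I+\Delta I_{J_l}$, where $J_l=[k-1]\cup\{l\}$. Also $\|D^{(i)}\|\le L$: entry $l$ is deterministic if $b=\Delta$, and otherwise it deviates from its mean by at most $b+\Delta=L$. So every $\mathbb P_l$ meets our assumptions.

There are $p-k+1\ge\max\{4,p/2\}$ sets $J_l$. Under $\mathbb Q$, the estimator returns one of them with probability at most $1/(p-k+1)$. Lemma A.3 gives $m\Delta^2/b^2\ge\frac14\log(p/2)$, which proves part 2. ∎

### B.4 Proof of Corollary 5.2

For part 1, necessity is Theorem 5.1. If $\delta\le1/p$, then $\log(p/\delta)\le2\log(1/\delta)$. Hence $\eta\lesssim\Delta\sqrt\Psi$ and $\gamma\ge\Delta-6\eta_1\ge\Delta(1-6\sqrt\Psi)$. So $\pi\ge C\Psi$ implies (3) when $C$ is large enough.

For part 2, the condition $\pi<cL^2/\Delta^2$ rules out that the minimum in $\Psi$ equals $1$ when recovery is possible. Theorem 5.1 then gives both lower bounds.

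For the upper bounds, take $n$ so large that $\eta_2\le\eta_1$. If $L\le(1-\epsilon)\Delta$, then $\gamma\ge\epsilon\Delta$, and (3) holds once $m\ge CL^2\log(k/\delta)/(\epsilon^2\Delta^2\pi)$. If $L\ge\Delta$, then $\gamma\ge\Delta/2$ once $m\ge64L^2\log(p/\delta)/\Delta^2$, and (3) holds if also $m\ge CL^2\log(k/\delta)/(\Delta^2\pi)$. The claim follows because $\log(p/\delta)\le\log p+\log(k/\delta)/\pi$. ∎

### B.5 Proof of Theorem 6.1

The $k$ leading eigenvectors of $\Sigma^{(m+1)}$ vanish outside $J$. Their restrictions are therefore eigenvectors of $\Sigma^{(m+1)}_{J,J}$ with the same eigenvalues, as observed in [3]. By interlacing they are the leading ones, and the gap is at least $\Delta'$. Apply Theorem 4.4 in dimension $|J|$, with one task, sparsity $s'$, $L=r=C_R=0$ and $\lambda=\lambda_1(\Sigma^{(m+1)})$. ∎

### B.6 Proof of Lemma 4.1

Fix one vector $X$, and put

$$Y=XX^T,\qquad V=\|X\|_2^2,\qquad v=\frac V{4s\nu},\qquad b=16s\nu\log(es).$$

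Each coordinate satisfies the standard bound $\mathbb Ee^{X_l^2/(4\nu)}\le\sqrt2$. By convexity, $\mathbb Ee^v\le\sqrt2$.

Since $Y$ has rank at most one, for $|z|\le1/b$ we have

$$e^{zY}\preceq I+zY+\tfrac{z^2}2Ve^{V/b}Y\preceq I+zY+\tfrac{z^2}2\big(ebY+V^2e^{V/b}\mathbf 1\{V>b\}I\big).$$

Now use $V/b\le v/4$, $v^2\le9e^{v/4}$ and $\mathbf 1\{V>b\}\le e^{v/2}(es)^{-2}$. These give

$$\mathbb E\big[V^2e^{V/b}\mathbf 1\{V>b\}\big]\le144\sqrt2\,e^{-2}\nu^2\le2b\nu.$$

Because $\log A\preceq A-I$ for positive definite $A$, summing over the $N$ vectors yields

$$\sum_a\big(\log\mathbb Ee^{zY_a}-z\mathbb EY_a\big)\preceq\tfrac{z^2}2N(4e+2)b\nu I\preceq7z^2Nb\nu I.$$

Apply Lemma A.1(3) and Markov's inequality with both signs of $z$. For every $x>0$,

$$\mathbb P\Big(\Big\|\frac1N\sum_a(Y_a-\mathbb EY_a)\Big\|\ge x\Big)\le2s\exp\big(-|z|Nx+7z^2Nb\nu\big).$$

Choose $|z|=\sqrt{y/(7Nb\nu)}$, which is at most $1/b$ because $N\ge3sy\log(es)$. Choose $x=2\sqrt{7b\nu y/N}$, which is at most $22\nu\sqrt{sy\log(es)/N}$. The right side then equals $2se^{-y}$. ∎
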